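# A Sharp Lorden Inequality for K Arms and the Optimality Gap in Budget-Constrained Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an oracle can gain by switching arms in a bandit problem with random costs and a budget $B$. This gain is known to be bounded in $B$ if the costs have moments of order $2+\gamma$. We determine its worst-case size. For $K\ge2$ arms with mean costs $\mu_k$, cost variances $\sigma_k^2$ and best reward rate $r^*$, the optimal policy outperforms the arm with the best rate by at most
$$r^*\Big[\max_k\Big(\mu_k+\frac{\sigma_k^2}{2\mu_k}\Big)+\sum_k\frac{\sigma_k^2}{2\mu_k}\Big].$$
The bound allows negative costs and is sharp for all values of the parameters. It follows from an extension of Lorden's overshoot inequality, which is the case $K=1$, to controlled random walks. For arbitrarily many arms, we compute the exact worst case at every budget under a moment constraint of any order $p>1$. For $p=2$, we show that the two regimes are joined by the law $\frac K2\tanh\frac{\log B}{2K}$, up to an absolute additive constant.

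## 1 Introduction

In a budget-constrained bandit problem, each pull consumes a random amount of a resource, and play stops once the total consumption exceeds the budget. Regret is measured against an oracle that knows all distributions and can react to the remaining budget. Since this oracle is hard to describe, analyses replace it by the static policy that always pulls the arm with the highest reward per unit cost. Cayci, Eryilmaz and Srikant (2020) justify this step for unbounded and possibly negative costs. They show that the resulting optimality gap is $O(1)$ under a moment condition of order $2+\gamma$, with an unspecified constant.

In this paper, we ask what that constant is. The oracle's advantage comes from the amount by which the total cost overshoots the budget. For a single arm with cost $X$, Lorden (1970) bounds the expected overshoot by $\mathbb E[(X^+)^2]/\mathbb E[X]$. One might expect a bound of the same order for several arms with the same first two moments.

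This expectation is false. An arm whose variance comes from a rare cost of size $b$ creates overshoot while the remaining budget is comparable to $b$. If the arms have their rare costs at different scales, the oracle can use them one after another, and their contributions add up. We show that this mechanism is exactly the worst case.

### 1.1 Main Contributions

1. **A sharp overshoot inequality for $K$ arms.** We extend Lorden's inequality to all adaptive policies, assuming only positive means and $\mathbb E[(X_k^+)^2]<\infty$. We also give a version in terms of the number of switches. Both are sharp, and the first yields the worst-case optimality gap (Section 3).

2. **Exact solution for many arms.** Under a $p$-th moment constraint, we find the worst-case overshoot and gap for every $B$. In normalized units, the answer grows as $\frac14\log B$ for $p=2$. For $p=2+\gamma$, the best constant valid for all $K$ and $B$ is $\frac1{4\gamma}+O(1)$ as $\gamma\downarrow0$ (Section 4.1).

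3. **Joint dependence on $K$ and $B$.** For $p=2$, we determine the worst case for all $K$ and $B$ within an additive $3/2$ (Section 4.2).

4. **A regret lower bound.** The term linear in $K$ is forced on every learner, even when all reward rates are equal and the distributions are known up to relabeling (Section 5).

### 1.2 Related Work

Bandits with bounded random costs were studied by Badanidiyuru et al. (2013), Ding et al. (2013) and Xia et al. (2016), the last of whom bound the optimality gap in that setting. Dean et al. (2004) study the multiplicative benefit of adaptivity in the stochastic knapsack problem.

The closest result is Proposition 1 of Cayci et al. (2020), whose reduction from rewards to overshoot we reuse. They write their constant as a function of the smallest mean cost and the largest cost variance, and obtain it from a result of Lalley and Lorden (1986). We show that no such function works for all $K$. This concerns the Lalley–Lorden result only in the form quoted by Cayci et al., and their $O(1)$ conclusion for each fixed instance remains valid.

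For i.i.d. increments, other proofs and refinements of Lorden's inequality appear in Carlsson and Nerman (1986), Chang (1994) and Kalimulina and Kelbert (2026). Spouge (2007) treats independent summands with differing laws. Veeravalli et al. (2023) bound passage times of adapted sums with second moments, in order to obtain first-order asymptotics. We are not aware of an earlier sharp overshoot bound for an adaptive choice among several laws.

Our upper bounds use a superharmonic majorant, a method that goes back to Dubins and Savage (1965). Hajek (2009) applies it to the maximum of a supermartingale whose second moments are constrained by its drift. Bounding $\mathbb E(X-s)^+$ by moments, with two-point extremal laws, is classical (Scarf, 1958). The majorant constructed here and its analysis for $K$ arms appear to be new.

## 2 System Setup

There are $K$ arms. Each pull of arm $k$ produces an independent copy of an integrable cost-reward pair $(X_k,R_k)$. The two coordinates may be dependent and may be negative. We assume $\mu_k=\mathbb E[X_k]>0$, and we write
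$$r_k=\mathbb E[R_k]/\mu_k,\qquad r^*=\max_k r_k,\qquad \Delta_k=r^*-r_k .$$
We assume $r^*>0$ throughout.

A policy $\pi$ selects each arm using past observations and independent randomization. Let $S_n$ be the total cost of the first $n$ pulls. For a budget $B\ge0$, play ends at $N=\inf\{n:S_n>B\}$. Let $\mathtt{REW}_\pi(B)$ be the total reward of these $N$ pulls, and let $T_k$ count those made on arm $k$.

The static policy $\pi^*$ always pulls one arm of rate $r^*$. The regret and the optimality gap are
$$Reg_\pi(B)=\sup_{\pi'}\mathbb E[\mathtt{REW}_{\pi'}(B)]-\mathbb E[\mathtt{REW}_\pi(B)],\qquad Gap(B)=Reg_{\pi^*}(B).$$
The overshoot and its largest expectation are
$$O_\pi(B)=S_N-B,\qquad W(B)=\sup_\pi\mathbb E[O_\pi(B)].$$

**Proposition 1 (Rewards and Overshoot).**

(a) *We have $Gap(B)\le r^*W(B)$. More generally, every policy satisfies*
$$\Big|Reg_\pi(B)-\sum_k\Delta_k\mu_k\mathbb E[T_k]\Big|\le r^*W(B).$$

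(b) *Fix the cost laws, $B$, an arm $i$, and $r^*,\varepsilon>0$. Let $O_i(B)$ be the overshoot when only arm $i$ is pulled. There are deterministic rewards $R_k\in(0,r^*\mu_k]$ for which $i$ is the unique best arm, $r_i=r^*$, and*
$$Gap(B)\ge r^*\big(W(B)-\mathbb E[O_i(B)]\big)-\varepsilon .$$

*Proof.* Both parts follow from Wald's identity; see Appendix A. ∎

## 3 Optimality Gap for a Fixed Number of Arms

### 3.1 Preliminaries: A Potential for the Overshoot

Let $g:(0,\infty)\to[0,\infty)$ be continuous and nonincreasing, with $g(\infty)=0$. We call $g$ an *envelope* of a cost $X$ with positive mean if
$$\mathbb E(X-s)^+\le g(s)\,\mathbb E[X]\qquad\text{for all }s>0 .$$
The *profile* of $g$ is
$$v(t)=\inf\{y\in(0,1):\ g((1-y)t)\le y\},\qquad t>0, \tag{1}$$
where the infimum of the empty set is $1$. The profile is nonincreasing and is less than $1$ for large $t$.

Fix $c\ge0$. Let $v^c(t)=1$ for $t\le c$ and $v^c(t)=v(t)$ for $t>c$. Put $t_0=\inf\{t:v^c(t)<1\}$. The map
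$$x(t)=\int_0^t(1-v^c(u))\,du$$
is a continuous increasing bijection from $[t_0,\infty)$ to $[0,\infty)$. We define the *potential* $\Phi:\mathbb R\to[0,\infty)$ by
$$\Phi(x(t))=t-x(t)=\int_0^tv^c(u)\,du\quad(t\ge t_0),\qquad \Phi(x)=-x\quad(x<0). \tag{2}$$

**Proposition 2 (Overshoot Potential).** *If $g$ is an envelope of $X$, then for all $x\ge0$,*
$$\mathbb E[\Phi(x-X)]\le\Phi(x)\qquad\text{and}\qquad c\le\Phi(x)\le c+\int_c^\infty v(t)\,dt .$$
*If $g$ is an envelope of every arm's cost, then $W(B)\le\Phi(B)$.*

*Proof.* The proof rests on one pointwise inequality and is given in Appendix B. ∎

### 3.2 Lorden's Inequality for K Arms

Suppose that $\mathbb E[(X_k^+)^2]<\infty$ for all $k$, and define
$$\tau_k=\frac{\mathbb E[(X_k^+)^2]-\mu_k^2}{2\mu_k},\qquad \Lambda=\max_k(\mu_k+\tau_k),\qquad \Gamma=\Lambda+\sum_{k=1}^K\tau_k .$$
We have $0\le\tau_k\le Var(X_k)/(2\mu_k)$, and the second inequality is an equality for nonnegative costs.

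**Theorem 1 (Overshoot Upper Bound).** *For every $B\ge0$,*
$$W(B)\le\Gamma,\qquad\text{and hence}\qquad Gap(B)\le r^*\Gamma. \tag{3}$$
*If a policy $\pi$ switches arms at most $m$ times, then also*
$$\mathbb E[O_\pi(B)]\le\Lambda+(m+1)\max_k\tau_k. \tag{4}$$

*Proof.* We apply Proposition 2 to the smallest common envelope of the arms and bound the integral of its profile. The details are in Appendix C. ∎

### 3.3 Tightness

**Theorem 2 (Matching Lower Bound).** *Let $K\ge2$. Prescribe any $\mu_k>0$, $\tau_k\ge0$ and $r^*>0$, and let $\Gamma$ be computed from these values. For every $\varepsilon>0$, there are a budget $B$ and an instance with parameters within $\varepsilon$ of the prescribed ones such that*
$$Gap(B)\ge r^*\Gamma-\varepsilon .$$
*Each cost is nonnegative and takes at most two values, the rewards are deterministic, and the best arm is unique. The gain is achieved with at most $K-1$ switches.*

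**Corollary 1.** *For every $K\ge2$, there are a budget $B$ and an instance with bounded nonnegative costs such that*
$$r^*=1,\quad \min_k\mu_k=1,\quad \max_k\mu_k\le2,\quad \max_kVar(X_k)=1,\quad Gap(B)>K/2 .$$

*Proof.* Both statements are proved in Appendix D. ∎

**Remark 1.** These results have the following consequences.

- For $K=1$, we have $\Gamma=\mathbb E[(X_1^+)^2]/\mu_1$, so (3) contains Lorden's inequality.
- If $\mathbb E[(X_k^+)^2]/\mu_k\le L$ for all $k$, then $W(B)\le\frac{K+1}2L$. Letting $\mu_k\downarrow0$ in Theorem 2 shows that the factor $\frac{K+1}2$ is optimal.
- Theorem 2 with $K=m+1$ and equal parameters shows that (4) is sharp. In the worst case, each switch adds $\sigma^2/(2\mu)$ to the overshoot.
- The growth in $K$ does not depend on collecting the final reward. All rewards in Corollary 1 lie in $(0,2]$, so forfeiting the last one changes the gap by at most $2$.

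## 4 Optimality Gap for a Fixed Budget

The instances in Theorem 2 use large budgets. We now fix $B$. For $p>1$ and $L>0$, let $\mathcal C_p(L)$ be the class of instances, with a given $r^*$ and any finite number of arms, that satisfy
$$\mathbb E[(X_k^+)^p]\le L^{p-1}\mu_k\qquad\text{for all }k .$$

### 4.1 Arbitrarily Many Arms: The Exact Solution

Define $\Phi_p$ on $[0,\infty)$ through a parameter $b\ge1$:
$$x_p(b)=(p-1)\int_1^b\frac{1-u^{1-p}}{p-u^{1-p}}\,du,\qquad
\Phi_p(x_p(b))=1+(p-1)\int_1^b\frac{u^{1-p}(1-u^{1-p})}{(p-u^{1-p})^2}\,du. \tag{5}$$

**Theorem 3 (Exact Worst Case).** *For all $p>1$, $L>0$ and $B\ge0$,*
$$\sup_{\mathcal C_p(L)}W(B)=\frac1{r^*}\sup_{\mathcal C_p(L)}Gap(B)=L\,\Phi_p(B/L).$$

*Proof.* The function $\Phi_p$ is the potential of a power-law envelope, and two-point arms approach it. See Appendix E. ∎

**Remark 2.** Evaluating (5) gives three regimes.

- For $p=2$, the substitution $z=2b-1$ gives
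$$\Phi_2\Big(\frac{z-1-\log z}4\Big)=\frac{3+z^{-1}+\log z}4,\qquad z\ge1 .$$
Thus $\Phi_2(B)=\frac14\log(4B)+\frac34+o(1)$ as $B\to\infty$.
- For $p=2+\gamma>2$, the substitution $a=u^{1-p}$ gives
$$\Phi_p(\infty)=1+\int_0^1\frac{a^{-1/(p-1)}(1-a)}{(p-a)^2}\,da .$$
This is finite, and it equals $\frac1{4\gamma}+O(1)$ as $\gamma\downarrow0$. The extra $\gamma$ moments assumed by Cayci et al. therefore provide uniformity in $K$, provided that the constant depends on those moments.
- For $p<2$, we have $\Phi_p(B)\sim\frac{(p-1)^{p-1}}{p^p(2-p)}B^{2-p}$.

### 4.2 The Trade-off Between Arms and Budget

**Theorem 4 (Joint Dependence on $K$ and $B$).** *Let $K\ge1$, $B\ge L$, and*
$$\Theta=\frac K2\tanh\Big(\frac{\log(B/L)}{2K}\Big).$$
*With suprema over the $K$-armed instances in $\mathcal C_2(L)$,*
$$\Theta-\frac18\le\frac{\sup W(B)}L\le\Theta+\frac32,\qquad \Theta-\frac98\le\frac{\sup Gap(B)}{r^*L}\le\Theta+\frac32 .$$

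*Proof.* See Appendix F. ∎

We have $\Theta\sim K/2$ when $\log(B/L)\gg K$, and $\Theta\sim\frac14\log(B/L)$ when $K\gg\log(B/L)$. For large $K$, a gap of order $r^*LK$ therefore requires a budget exponential in $K$, and such a budget suffices.

## 5 Regret Lower Bound for Known Reward Rates

A learner may switch arms too, so it is natural to ask whether it can recover the oracle's gain. In the worst case it cannot, because the costs that produce the gain can be too rare to observe within the budget.

**Theorem 5 (Regret Lower Bound).** *Let $K\ge2$ and $\mu,\tau,r^*,\varepsilon>0$. There are a budget $B$ and $K$ cost-reward laws, all of rate $r^*$ and with $|\mu_k-\mu|,|\tau_k-\tau|\le\varepsilon$, such that the following holds. For every policy $\pi$ that knows the laws but not their assignment to the arms, some assignment gives*
$$Reg_\pi(B)\ge r^*(K-1)\tau-\varepsilon .$$

*Proof.* See Appendix G. ∎

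All $\Delta_k$ vanish on these instances. By Proposition 1 and Theorem 1, every policy therefore has regret at most $r^*\Gamma$, which tends to $r^*(\mu+(K+1)\tau)$ as $\varepsilon\downarrow0$. The coefficient of $K$ in Theorem 5 is thus optimal.

## 6 Conclusions

We determined the worst-case loss of the static policy in budget-constrained bandits, through a sharp extension of Lorden's inequality to $K$ arms. Under second moments, the loss is linear in $K$ for large budgets and logarithmic in $B$ for many arms. Under higher moments, it is bounded by an explicit optimal constant. The extremal instances have nearly equal reward rates. We have not determined the sharp bound for prescribed positive gaps $\Delta_k$.

## Appendix A: Proof of Proposition 1

Let $\mu_*=\min_k\mu_k$, and choose $h>0$ with $\mathbb E[\min(X_k,h)]\ge\mu_*/2$ for all $k$. The first $N\wedge n$ costs, each truncated above at $h$, sum to at most $B+h$. Optional stopping and monotone convergence give $\mathbb E[N]\le2(B+h)/\mu_*$.

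Wald's identity therefore applies and gives
$$\mathbb E[S_N]=\sum_k\mu_k\mathbb E[T_k],\qquad \mathbb E[\mathtt{REW}_\pi(B)]=\sum_kr_k\mu_k\mathbb E[T_k].$$
In particular $W(B)<\infty$, and
$$\mathbb E[\mathtt{REW}_\pi(B)]=r^*\big(B+\mathbb E[O_\pi(B)]\big)-\sum_k\Delta_k\mu_k\mathbb E[T_k].$$
The optimal expected reward $V$ thus lies in $[r^*B,\ r^*(B+W(B))]$. Moreover,
$$Reg_\pi(B)-\sum_k\Delta_k\mu_k\mathbb E[T_k]=(V-r^*B)-r^*\mathbb E[O_\pi(B)].$$
The right side is a difference of two numbers in $[0,r^*W(B)]$, which proves (a).

For (b), take $R_i=r^*\mu_i$ and $R_k=(r^*-\eta)\mu_k$ for $k\ne i$. Then $V\ge(r^*-\eta)(B+W(B))$, while $\pi^*$ earns $r^*(B+\mathbb E[O_i(B)])$. A small enough $\eta>0$ gives the claim. ∎

## Appendix B: Proof of Proposition 2

The two bounds on $\Phi$ follow directly from (2).

Fix $t>t_0$, and write $x=x(t)>0$, $y=v(t)<1$ and $s=(1-y)t$. By (1) and continuity, $g(s)\le y$. For every $t'\ge t_0$, monotonicity of $v^c$ gives
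$$\Phi(x(t'))-\Phi(x)-\frac y{1-y}\big(x(t')-x\big)=\int_t^{t'}\frac{v^c(u)-y}{1-y}\,du\le0. \tag{6}$$
So $\Phi$ is concave on $[0,\infty)$, with supergradient $y/(1-y)$ at $x$.

We claim that, for every real $z$,
$$\Phi(x-z)-\Phi(x)\le\frac{(z-s)^+-yz}{1-y}. \tag{7}$$
If $z\le x$, this follows from (6). If $z>x$, the left side equals
$$z-x-\Phi(x)=z-t=\frac{(z-s)-yz}{1-y},$$
which again gives (7). Setting $z=X$ and taking expectations,
$$\mathbb E[\Phi(x-X)]-\Phi(x)\le\frac{g(s)-y}{1-y}\,\mathbb E[X]\le0 .$$
The function $\Phi$ is nonnegative and right-continuous on $\mathbb R$. Letting $x\downarrow0$ and using Fatou's lemma therefore covers $x=0$.

If $g$ is an envelope of all costs, then $\Phi(B-S_{n\wedge N})$ is a nonnegative supermartingale under every policy. It converges to $O_\pi(B)$, so $\mathbb E[O_\pi(B)]\le\Phi(B)$. ∎

## Appendix C: Proof of Theorem 1

### C.1 A Bound for One Arm

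Let $g_k(s)=\mathbb E(X_k-s)^+/\mu_k$, and let $v_k$ be its profile. The function $g_k$ is convex, $(1/\mu_k)$-Lipschitz, and strictly decreasing while positive. It satisfies $g_k(s)\ge1-s/\mu_k$ and $g_k(\infty)=0$.

For $y\in(0,1)$, let $Q_k(y)>0$ be the unique solution of $g_k(s)=y$. Then $Q_k$ is convex and continuous. Define
$$Z_k(y)=Q_k(y)-(1-y)\mu_k,\qquad F_k(y)=\frac{Q_k(y)}{1-y}=\mu_k+\frac{Z_k(y)}{1-y}.$$
We use three facts.

1. $Z_k$ is nonnegative and nonincreasing. These properties follow from the lower bound on $g_k$ and from its Lipschitz constant, respectively.
2. $\int_0^1Z_k\le\int_0^\infty g_k-\mu_k/2=\tau_k$.
3. $v_k(t)=\inf\{y:F_k(y)\le t\}$. The sets $\{F_k\le t\}$ and $\{F_k<t\}$ are intervals, because $Q_k(y)-(1-y)t$ is convex in $y$.

**Lemma 1.** *Let $\delta\ge0$ and $c\ge\mu_k+\tau_k+\delta$. Let $a_k=\inf\{y:F_k(y)<c\}$, with $a_k=1$ if this set is empty. Then*
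$$\int_c^\infty v_k(t)\,dt\le\tau_k-\rho_k,\qquad\text{where}\quad\rho_k=a_k\delta+\int_{a_k}^1Z_k(y)\,dy\ge0 .$$

*Proof.* Write $a=a_k$. We have $F_k\ge c$ on $(0,a)$ and $v_k(t)\le a$ for $t>c$. Also, $y<v_k(t)$ implies $t<F_k(y)$. By Fubini's theorem,
$$\Big(1-\frac a2\Big)\int_c^\infty v_k\le\int_c^\infty\!\!\int_0^{v_k(t)}(1-y)\,dy\,dt\le\int_0^a(1-y)(F_k(y)-c)\,dy .$$
The last integral equals $\int_0^aZ_k-(c-\mu_k)\,a\,(1-a/2)$. Since $(1-a/2)^{-1}\le1+a$ on $[0,1]$, fact 2 gives
$$\int_c^\infty v_k\le(1+a)\int_0^aZ_k-a(\tau_k+\delta)\le\int_0^aZ_k-a\delta\le\tau_k-\rho_k .\qquad∎$$

### C.2 Proof of (3)

Let $g=\max_kg_k$, with profile $v$, and set
$$c^*=\inf_{0<y<1}\max_kF_k(y),\qquad c=\max(\Lambda,c^*),\qquad\delta=c-\Lambda .$$
For $t>c$, the intervals $\{F_k\le t\}$ have a common point. The infimum of their intersection is then the largest of their infima, so $v(t)=\max_kv_k(t)$. Proposition 2 and Lemma 1 give
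$$W(B)\le c+\sum_k\int_c^\infty v_k\le\Gamma+\delta-\sum_k\rho_k .$$
It remains to prove $\sum_k\rho_k\ge\delta$. We may assume $\delta>0$, so that $c=c^*$.

The open intervals $J_k=\{F_k<c\}$ then have empty intersection. If some $J_i$ is empty, then $\rho_i=\delta$ and we are done. Otherwise, choose $i$ with the largest left endpoint $a=a_i<1$. Some $J_j$ has right endpoint at most $a$, since otherwise points just above $a$ would lie in every interval. For this $j$ we have $j\ne i$, $a_j<a$, and $F_j\ge c$ on $[a,1)$.

Put $D=c-\mu_j$, so that $D\ge\delta+\tau_j$. We have $Z_j(y)\ge D(1-y)$ on $[a,1)$. Since $Z_j$ is nonincreasing,
$$Z_j(y)\ge D\,\big(1-\max(y,a)\big),\qquad0<y<1. \tag{8}$$
Integrating (8) over $(0,1)$ gives $\tau_j\ge D(1-a^2)/2$. Hence
$$\delta\le D-\tau_j\le D(1+a^2)/2. \tag{9}$$
Integrating (8) over $(a_j,1)$ gives
$$\rho_j\ge a_j\delta+(a-a_j)(1-a)D+\tfrac12(1-a)^2D\ \ge\ a\min\{\delta,(1-a)D\}+\tfrac12(1-a)^2D .$$

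If the minimum is $(1-a)D$, then (9) and $a\ge a^2$ yield
$$\rho_j\ge(1-a)\,\frac{D(1+a)}2\ge(1-a)\delta .$$
If the minimum is $\delta$, then (9) and $(1-a)^2\ge(1-2a)(1+a^2)$ yield
$$\rho_j\ge a\delta+\frac{(1-a)^2}{1+a^2}\,\delta\ge(1-a)\delta .$$
Finally, $\rho_i\ge a\delta$, so $\rho_i+\rho_j\ge\delta$. This proves $W(B)\le\Gamma$, and Proposition 1(a) gives the bound on the gap. ∎

### C.3 Proof of (4)

For $j\ge0$, let $c_j=\Lambda+j\max_k\tau_k$. Let $\Phi_{k,j}$ be the potential built from $g_k$ with $c=c_j$. By Proposition 2 and Lemma 1 with $\delta=0$,
$$c_j\le\Phi_{k,j}(x)\le c_{j+1}\qquad(x\ge0).$$
In particular, $\Phi_{k',j-1}\le\Phi_{k,j}$ on $[0,\infty)$ for all arms $k,k'$ and all $j\ge1$.

Let $I_n$ be the arm of pull $n$, and let $m_n$ be the number of unused switches after that pull. Set $Y_0=c_{m+1}$ and $Y_n=\Phi_{I_n,m_n}(B-S_n)$ for $n\ge1$. On $\{n<N\}$, condition on the past and on the choice of $I_{n+1}$. By Proposition 2, the conditional mean of $Y_{n+1}$ is at most
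$$\Phi_{I_{n+1},m_{n+1}}(B-S_n)\le Y_n .$$
Thus $Y_{n\wedge N}$ is a nonnegative supermartingale with limit $O_\pi(B)$, and $\mathbb E[O_\pi(B)]\le c_{m+1}$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

### D.1 A Staged Policy

Fix levels $0\le B_0<B_1<\dots<B_J=B$. For each $j=1,\dots,J$, choose

- a step $d_j>0$ such that $(B_j-B_{j-1})/d_j$ is an integer,
- a jump size $b_j\ge B_j$, and
- a number $\ell_j\ge0$ such that $q_j=d_j\ell_j/b_j^2\le1$.

Let
$$X_j=d_j+b_j\xi_j,\qquad\xi_j\sim\text{Bernoulli}(q_j). \tag{10}$$
We call the event $\xi_j=1$ a *jump*. Direct calculation gives
$$\mathbb E[X_j]=d_j\Big(1+\frac{\ell_j}{b_j}\Big),\quad Var(X_j)=d_j\ell_j(1-q_j),\quad \mathbb E[X_j^2]\le(\ell_j+2d_j)\,\mathbb E[X_j]. \tag{11}$$

**Lemma 2.** *Let $\pi$ pull arm $j$ while the remaining budget lies in $(B_{j-1},B_j]$. On reaching $B_0$, let it follow a policy with expected overshoot $U$. Then*
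$$\mathbb E[O_\pi(B)]\ge\sum_{j=1}^J(1-H_j)G_j+(1-H_1)U,$$
*where*
$$G_j=\frac{\ell_j}{b_j^2}\int_{B_{j-1}}^{B_j}(b_j-x)\,dx,\qquad H_j=\sum_{i\ge j}\frac{\ell_i(B_i-B_{i-1})}{b_i^2}.$$

*Proof.* Since $b_j\ge B_j$, a jump in any stage ends play. By the union bound, stages $J,\dots,j$ contain no jump with probability at least $1-H_j$. So each remaining budget $x\in\{B_{j-1}+d_j,\dots,B_j\}$ is visited with at least this probability. Given a visit, a jump at $x$ contributes
$$q_j(d_j+b_j-x)\ge\frac{\ell_j}{b_j^2}\int_{x-d_j}^x(b_j-z)\,dz$$
to the expected overshoot. Sum over $x$ and $j$, and add the contribution of the paths that reach $B_0$. ∎

### D.2 Proof of Theorem 2

Relabel the arms so that $\Lambda=\mu_K+\tau_K$, and put $L_K=\mu_K+2\tau_K$. Let $X_K$ equal $L_K$ with probability $\mu_K/L_K$, and $0$ otherwise. This arm has exactly the prescribed parameters. Pulling it repeatedly from remaining budget $0$ gives overshoot $U=L_K$.

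For a large integer $M$, define the other $J=K-1$ arms by (10), with $B_0=0$ and
$$B_j=b_j=M^jL_K-\frac1M,\qquad\ell_j=2\tau_j,\qquad d_j=\frac{B_j-B_{j-1}}{\lceil(B_j-B_{j-1})/\mu_j\rceil}.$$
As $M\to\infty$, we have $d_j\to\mu_j$. By (11), the parameters of these arms converge to the prescribed ones. Also,
$$H_1\to0,\qquad G_j=\tau_j(1-B_{j-1}/B_j)^2\to\tau_j .$$
By Lemma 2, the staged policy has expected overshoot at least
$$L_K+\sum_{j<K}\tau_j-o(1)=\Gamma-o(1),$$
and it switches at most $K-1$ times. Arm $K$ alone overshoots $B=M^{K-1}L_K-1/M$ by exactly $1/M$. The rewards of Proposition 1(b), with $i=K$, complete the proof. ∎

### D.3 Proof of Corollary 1

Let $X_K$ be uniform on $\{0,2\}$, so that it has mean $1$ and variance $1$. For a large odd $M$, take $B_0=0$ and, for $j<K$, take $B_j=b_j=M^j$ and $d_j=\ell_j=1$. By (11), these arms have means in $(1,2]$ and variances below $1$.

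Lemma 2 gives $W(B)\ge2+(K-1)/2-o(1)$. Since $B$ is odd, arm $K$ alone overshoots by $1$. Proposition 1(b) with $r^*=1$ then gives a gap of at least $(K+1)/2-o(1)$. ∎

## Appendix E: Proof of Theorem 3

By rescaling the costs and the budget, we may take $L=1$.

**Upper bound.** Let $\kappa=(p-1)^{p-1}/p^p$. Maximizing $(z-s)/z^p$ over $z>0$ shows that $(z-s)^+\le\kappa s^{1-p}(z^+)^p$ for all real $z$. Hence $g(s)=\kappa s^{1-p}$ is an envelope of every cost in the class.

The condition in (1) becomes $\kappa t^{1-p}\le y(1-y)^{p-1}$. The right side increases on $(0,1/p]$ to its maximum value $\kappa$. So $v(t)=1$ for $t<1$, and for $t\ge1$ the value $v(t)$ is the point of $(0,1/p]$ at which equality holds.

Write $a=b^{1-p}$ for $b\ge1$. Substitution shows that this part of the profile is parametrized by
$$t(b)=\frac{(p-1)b}{p-a},\qquad v(t(b))=\frac ap,\qquad t'(b)=\frac{p(p-1)(1-a)}{(p-a)^2}.$$
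The products $(1-v)t'$ and $vt'$ are the integrands in (5), including the factor $p-1$. Thus the potential with $c=0$ equals $\Phi_p$ on $[0,\infty)$. Propositions 1 and 2 give
$$Gap(B)/r^*\le W(B)\le\Phi_p(B).$$

For later use, note that at $x=x_p(b)$ with $b>1$ we have $x+\Phi_p(x)=t(b)<b$, and
$$\Phi_p'(x)=\frac a{p-a}=\frac{b-x-\Phi_p(x)}{b^p-b}. \tag{12}$$

**Lower bound.** Let arm $0$ have constant cost $1$. It attains $\Phi_p(0)=1$ when $B=0$.

For $B>0$, let $h=B/n<1$, $\theta=1-h^{p-1}$ and $x_j=jh$. For $j=1,\dots,n$, define $b_j>1$ by $x_p(b_j)=x_j$. Let arm $j$ cost $b_j$ with probability $q_j$ and $h$ otherwise, where
$$\frac{q_j}{1-q_j}=\frac{\theta h}{b_j^p-b_j}.$$
Then $\mathbb E[X_j^p]=\mathbb E[X_j]$, so these costs are allowed in $\mathcal C_p(1)$.

Consider the policy that pulls arm $j$ at remaining budget $x_j$, and let $V_j$ be its expected overshoot from there. Since $b_j>x_j$,
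$$V_0=1,\qquad V_j=q_j(b_j-x_j)+(1-q_j)V_{j-1}.$$
The upper bound gives $V_j\le\Phi_p(x_j)$. Rearranging the recursion and using (12),
$$V_j-V_{j-1}=\theta h\,\frac{b_j-x_j-V_j}{b_j^p-b_j}\ge\theta h\,\Phi_p'(x_j).$$
Therefore $V_n\ge1+\theta h\sum_{j=1}^n\Phi_p'(x_j)$. Since $\Phi_p'$ is bounded and monotone, this lower bound tends to $\Phi_p(B)$ as $n\to\infty$.

To obtain the same value for the gap, add an arm of constant cost $\varepsilon\le1$. It is allowed in the class, and its overshoot is at most $\varepsilon$. Apply Proposition 1(b) to this arm and let $\varepsilon\downarrow0$. ∎

## Appendix F: Proof of Theorem 4

Again take $L=1$.

**Upper bound.** Let $g=\max_kg_k$, with $g_k$ as in Appendix C. Let $v$ be its profile and $\Phi$ its potential for $c=0$. By Appendix E with $p=2$, we have $g(s)\le1/(4s)$.

A smaller envelope has a smaller profile, and hence a larger $x(t)$. By (2), it has a smaller potential. Therefore $\Phi(1)\le\Phi_2(1)$. Taking $z=7$ in Remark 2 and using monotonicity gives $\Phi_2(1)<1.28$.

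Now let $x=x(t)\ge1$. Since $v$ is nonincreasing, $x\le(1-v(t))t$. If $v(t)>0$, then (1) and continuity give
$$v(t)=g\big((1-v(t))t\big)\le g(x).$$
The bound $v(t)\le g(x)$ also holds when $v(t)=0$. By (6), for almost every $x\ge1$,
$$\Phi'(x)\le\frac{g(x)}{1-g(x)}\le g(x)+\frac1{12x^2}.$$
Consequently,
$$W(B)\le\Phi(B)\le\frac32+\int_1^Bg(s)\,ds. \tag{13}$$

Partition $[1,B]$ into measurable sets $A_k$ on which $g=g_k$. Let $\lambda_k=\int_{A_k}ds/s$, so that $\sum_k\lambda_k=\log B$. For $z>0$,
$$\int_{A_k}(z-s)^+ds=z^2\int_{A_k/z}u(1-u)^+\,\frac{du}u .$$
The set $A_k/z$ has measure $\lambda_k$ under $du/u$. Among sets of this measure, the last integral is largest on a superlevel set of $u(1-u)$. That set is $[\alpha,1-\alpha]$ with $(1-\alpha)/\alpha=e^{\lambda_k}$, and on it the integral equals
$$\frac{1-2\alpha}2=\frac12\tanh\frac{\lambda_k}2 .$$
Substitute $z=X_k$ on $\{X_k>0\}$, take expectations, and use $\mathbb E[(X_k^+)^2]\le\mu_k$. This gives $\int_{A_k}g_k\le\frac12\tanh(\lambda_k/2)$.

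By concavity of $\tanh$ on $[0,\infty)$, we conclude that $\int_1^Bg\le\Theta$. Together with (13) and Proposition 1(a), this proves both upper bounds.

**Lower bound.** The case $B=1$ is trivial. For $B>1$, apply Lemma 2 with
$$J=K,\qquad B_j=B^{j/K},\qquad b_j=B_{j-1}+B_j,\qquad\ell_j=1-2d_j .$$
By (11), these costs are allowed in $\mathcal C_2(1)$. As all $d_j\downarrow0$,
$$G_j=\ell_j\,\frac{B_j-B_{j-1}}{2(B_j+B_{j-1})}\longrightarrow\frac\Theta K .$$
Since $b_i^2\ge4B_{i-1}B_i$,
$$H_j\le\frac14\sum_{i\ge j}\Big(\frac1{B_{i-1}}-\frac1{B_i}\Big)\le\frac1{4B_{j-1}}.$$
Also $G_j\le(B_j-B_{j-1})/(2B_j)$. Hence
$$\sum_jH_jG_j\le\frac18\sum_j\Big(\frac1{B_{j-1}}-\frac1{B_j}\Big)\le\frac18 .$$
Thus $\sup W(B)\ge\Theta-\frac18$. By Theorem 1 with $K=1$, any one of these arms alone has expected overshoot at most $1$. Proposition 1(b) then gives the lower bound on the gap. ∎

## Appendix G: Proof of Theorem 5

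For a large integer $M$, use the costs (10) with
$$J=K,\qquad B_0=0,\qquad B_j=b_j=\mu M^{K+j},\qquad d_j=\mu,\qquad\ell_j=2\tau .$$
By (11), their parameters converge to $(\mu,\tau)$. Let $R_j=r^*X_j$, so that every policy earns $r^*(B+O_\pi(B))$. Any pull at remaining budget $0$ overshoots by at least $\mu$. Lemma 2 therefore gives
$$W(B)\ge\mu+K\tau-o(1). \tag{14}$$

Assign the laws to the arms by a uniformly random permutation, and condition on the learner's internal randomness. Until the first jump, every observation equals $(\mu,r^*\mu)$. During this period, the learner follows a fixed sequence of arm labels at remaining budgets $B,B-\mu,\dots,0$. The law behind each of these labels is uniform among the $K$ laws. We split the expected overshoot into three parts.

1. If no jump occurs, the overshoot is $\mu$.

2. First jumps that end play contribute at most
$$\frac1K\sum_{j=1}^Kq_j\sum_{i\ge0}(\mu+b_j-i\mu)^+=\frac\tau K\sum_{j=1}^K\Big(1+\frac\mu{b_j}\Big)\Big(1+\frac{2\mu}{b_j}\Big)=\tau+o(1).$$

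3. The probability of any jump is at most $(B/\mu+1)q_1=O(M^{-2})$. After a first jump that does not end play, Theorem 1 bounds the conditional expected overshoot by a constant independent of $M$. These paths contribute $o(1)$.

Averaged over assignments, the learner's expected overshoot is thus at most $\mu+\tau+o(1)$, uniformly over policies. By (14), its average regret is at least $r^*(K-1)\tau-o(1)$. Some assignment attains at least this average. ∎
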